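# Stationary Points from Comparisons: Third Order and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** A comparison oracle reports which of two points has the smaller objective value. For nonconvex objectives on $\mathbb R^n$, existing methods for this oracle exploit at most a Lipschitz Hessian, and their best dependence on the accuracy is $\epsilon^{-3/2}$. This paper gives a reduction that works at every order $p$ of smoothness. It converts any deterministic, finite-precision descent method that uses function values into one that uses only comparisons. We obtain an $\epsilon$-stationary point with $\tilde O(n^p+n^{(p+1)/2}\epsilon^{-(p+1)/p})$ comparisons, matching the accuracy exponent of methods that see all derivatives. For $p=3$ we also obtain $\tilde O(n\epsilon^{-5/3})$, and we prove that this is optimal up to logarithms for deterministic queries in high dimension.

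## 1 Introduction

*How much does an optimizer lose if it can compare two candidates but cannot score either?* The question arises whenever the objective reflects human judgment, and it has a long history in derivative-free optimization (Jamieson et al., 2012). For a nonconvex $f:\mathbb R^n\to\mathbb R$, the standard goal is a point with $\|\nabla f\|\le\epsilon$. If the $p$-th derivative is Lipschitz, then $O(\epsilon^{-(p+1)/p})$ evaluations of the first $p$ derivatives suffice (Birgin et al., 2017). No dimension-free method does better (Carmon et al., 2020).

Much less is known for comparisons. With a Lipschitz gradient, $O(n\epsilon^{-2})$ comparisons suffice (Bergou et al., 2020; Zhang and Li, 2024). With a Lipschitz Hessian, Wang et al. (2026) use $\tilde O(n^2\epsilon^{-3/2})$ comparisons to visit a stationary point, without identifying which visited point it is. They ask for a sharper trade-off between $n$ and $\epsilon$, for a way to reuse old derivative estimates, and for matching lower bounds.

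Their method estimates the local quadratic model up to scale and treats degenerate cases separately. At higher orders the degenerate cases multiply. For example, for any polynomial $q$, the functions $q$ and $q+q^3$ produce the same comparisons.

Our approach does not identify the local model. Comparisons determine all derivatives of order at most $p$ at a point as known linear functions of $p$ unknown scalars. We guess these scalars and run an ordinary optimization step on the resulting derivatives. Each guess either gives a successful step or rules out a halfspace of guesses, so one of logarithmically many guesses succeeds. We cannot tell which one, but convex duality gives a distribution over them that is good enough.

Our contributions are the following.

- We reduce comparison-based optimization to value-based descent at every order of smoothness (Theorem 1). The resulting algorithms output a single point.
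- We attain the rate $\epsilon^{-(p+1)/p}$ for every $p$, with dimension factor $n^{(p+1)/2}$ (Theorem 2). For $p\ge3$, this factor is smaller than the best published one that we know of for function values.
- For $p=3$, we attain $\tilde O(n\epsilon^{-5/3})$ (Theorem 3) and prove a lower bound that matches up to logarithms (Theorem 4). The lower bound holds even with exact function values.

**Paper Organization:** Section 2 sets up the problem. Section 3 describes the reduction, and Section 4 gives three ways to use it. Section 5 states the guarantees. Sections 6 and 7 discuss related work and limitations. The proofs are in the appendices.

**Notations.** Norms are Euclidean for vectors and operator norms for tensors, and $\|\cdot\|_F$ is the Frobenius norm. The order $p\ge2$ is fixed, and constants may depend on it. We fix a smooth function $\chi(y)\in[0,1]$ of $\|y\|^2$ that equals $1$ for $\|y\|\le1$ and $0$ for $\|y\|\ge2$.

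## 2 Background

### 2.1 Problem Setup

Let $\mathcal S(L_1,L_p)$ be the set of $C^p$ functions on $\mathbb R^n$ whose gradient is $L_1$-Lipschitz and whose $p$-th derivative is $L_p$-Lipschitz. This set is convex.

**Definition 1 (Oracle Query).** Given $x,y\in\mathbb R^n$, the oracle returns a true statement among "$f(x)\le f(y)$" and "$f(x)\ge f(y)$".

**Definition 2 (Stationary Point Problem).** The algorithm is given $\Delta,L_1,L_p,\epsilon$ and oracle access to $f\in\mathcal S(L_1,L_p)$ with $f(0)-\inf f\le\Delta$. It must output one point $\hat x$ such that $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $4/5$.

We count queries and do not restrict the computation between them. An algorithm has *deterministic queries* if it uses randomness only to choose $\hat x$ after its last query. All our algorithms are of this kind. Define
$$r=\Big(\frac{\epsilon}{L_p}\Big)^{1/p},\qquad T=\frac{\Delta}{\epsilon r},\qquad \kappa=\frac{L_1r}{\epsilon},\qquad \Lambda=2nT\kappa .$$
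We assume $T,\kappa\ge1$, which holds for small $\epsilon$. Every bound written $\Lambda^{O(1)}$ can be computed from the given parameters.

**Normalization.** Let $K'\ge1$ be a constant and let $1\le w\le\Lambda^{O(1)}$, both to be chosen later. Replace $f$ by $y\mapsto K'f(\sigma y)/(\epsilon\sigma)$, where $\sigma=r/(w(K')^{1/p})$. The new function satisfies
$$f\in\mathcal S:=\mathcal S(L,w^{-p}),\qquad L=K'\kappa,\qquad f(0)-\inf f\le\Gamma:=(K')^{1+1/p}wT, \tag{1}$$
and the goal becomes $\|\nabla f(\hat x)\|\le K'$. All upper bounds are derived in these units.

### 2.2 Probes and Step Rules

A *probe of order $j\le p$ at $x$* is a linear functional $\ell(g)=\nabla^jg(x)[v_1,\dots,v_j]$ with $j\ge1$ and all $\|v_i\|\le1$. A step rule is a procedure that would make progress if probes could be answered numerically.

**Definition 3 (Step Rule).** A step rule has a constant $K$, a radius $R_0\le\Lambda^{O(1)}$ and an accuracy $\xi\ge\Lambda^{-O(1)}$. It is a deterministic procedure that receives points $x_0,\dots,x_t$, with consecutive points at most $R_0$ apart. It names at most $p$ of them as *base points*, adaptively asks a bounded number of probes at the base points, and returns $y$ with $\|y\|\le R_0$. It obeys these limits whatever answers it receives. Every $g\in\mathcal S$ whose probes are all within $\xi$ of the answers must satisfy
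$$g(x_t+y)\le g(x_t)-1\qquad\text{or}\qquad\|\nabla g(x_t+y)\|\le K. \tag{2}$$

In our rules, $K$ depends only on $p$. We set $K'=10(K+2)$.

## 3 Running a Step Rule with Comparisons

### 3.1 Local Linear Parametrization

Fix a point $x$ and a short segment through it in direction $u$. For small $y$, bisection finds $\tau$ with $f(x+y)\approx f(x+\tau u)$. Taylor expansion along the segment gives
$$f(x+y)-f(x)\approx\sum_{i=1}^s\theta_i\tau^i,\qquad \theta_i=\frac1{i!}\nabla^if(x)[u,\dots,u]. \tag{3}$$
The right side is a known linear function of the unknown vector $\theta$. Finite differences then express every probe in the same way.

**Lemma 1.** *Let $f\in\mathcal S$, $\|\nabla f(x)\|\le\Lambda^{O(1)}$, $s\in\{1,p\}$ and $\xi\ge\Lambda^{-O(1)}$. With $O(n)$ comparisons one can choose a unit vector $u$ such that $\theta\in\mathbb R^s$ in (3) has the following properties.*

1. *For each probe $\ell$ at $x$ of order at most $s$, $O(\log\Lambda)$ comparisons either certify that $\|\nabla f(x)\|<1$, or produce $c_\ell\in\mathbb R^s$ with $|\ell(f)-\langle\theta,c_\ell\rangle|\le\xi$.*
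2. *The norms $\|\theta\|$ and $\|c_\ell\|$ are at most $\Lambda^{O(1)}$.*
3. *If $\|\nabla f(x)\|\ge1$, then $\theta_1>0$.*

The case $s=1$ gives a version of the known fact that comparisons reveal gradient directions (Zhang and Li, 2024).

**Lemma 2.** *Under the same conditions on $f$ and $x$, $O(n\log\Lambda)$ comparisons produce a unit vector $\nu$ with $\langle\nabla f(x),\nu\rangle\ge\|\nabla f(x)\|-2$.*

### 3.2 Searching over the Unknown Scalars

Consider one step from $x=x_t$. Apply Lemma 1 at each base point with $s=p$ and accuracy $\xi/2$. Concatenate the unknown vectors into $\theta^*$, which has dimension at most $p^2$, and pad each $c_\ell$ with zeros. Let $B=\Lambda^{O(1)}$ bound $\|\theta^*\|$ and all $\|c_\ell\|$. The direction $u$ of each base point and the vector $c_\ell$ of each probe are computed once and stored.

**Try a guess (Lines 4–5).** Given a guess $\theta^{(i)}$, run the step rule and answer each probe $\ell$ with $\langle\theta^{(i)},c_\ell\rangle$. Let $y_i$ be its output, and let $\nu_i$ come from Lemma 2 at $x+y_i$. Define the affine functionals
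$$a_i(g)=g(x+y_i)-g(x)+1,\qquad b_i(g)=\frac{\langle\nabla g(x+y_i),\nu_i\rangle-K}{K'} .$$

**Cut (Line 6).** The parameters under which this trial could have failed form the set
$$W_i=\big\{\theta:\ \exists g\in\mathcal S\text{ with }a_i(g)>0,\ b_i(g)>0,\text{ and }|\ell(g)-\langle\theta,c_\ell\rangle|\le\xi\text{ for all probes }\ell\text{ of run }i\big\}.$$
It is a projection of a convex set, so it is convex. By (2), it does not contain $\theta^{(i)}$. Hence some closed halfspace $H_i\supseteq W_i$ has $\theta^{(i)}$ on its boundary.

**Weight the trials (Line 7).** After $N=O(\log\Lambda)$ runs, let
$$Z=\big\{g\in\mathcal S:\ \exists\theta\text{ with }\|\theta\|\le B\text{ and }|\ell(g)-\langle\theta,c_\ell\rangle|\le\xi/2\text{ for all probes }\ell\text{ of the }N\text{ runs}\big\}.$$
This convex set contains $f$ and is known to the algorithm. Appendix B shows that there are nonnegative weights $\lambda_i,\mu_i$ with total sum $1$ such that
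$$\sum_{i=1}^N\big(\lambda_ia_i(g)+\mu_ib_i(g)\big)\le0\qquad\text{for all }g\in Z. \tag{4}$$

> **Algorithm 1: Stationary Points from Comparisons**
>
> **Input:** a step rule and a comparison oracle for $f$ satisfying (1).
>
> 1. Set $x_0=0$. **For** $t=0,\dots,\lceil10\Gamma\rceil-1$, do Lines 2–8.
> 2. Obtain the base points. Let $\Theta$ be the ball of radius $B+1$ about the origin in parameter space.
> 3. **For** $i=1,\dots,N$, do Lines 4–6.
> 4. Let $\theta^{(i)}$ be the centroid of $\Theta$. Run the rule with this guess to get $y_i$.
> 5. Compute $\nu_i$ at $x_t+y_i$.
> 6. Replace $\Theta$ by $\Theta\cap H_i$.
> 7. Find weights satisfying (4). Let $\pi_t$ put mass $\lambda_i+\mu_i$ on $x_t+y_i$.
> 8. Let $x_{t+1}$ be a point of least value among $x_t,x_t+y_1,\dots,x_t+y_N$.
>
> If Lemma 1 ever certifies a small gradient at a base point, stop and output that point.
>
> **Output:** otherwise, a sample from $\pi_t$ for a uniformly random $t$.

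**Proposition 1.** *With probability at least $4/5$, Algorithm 1 outputs a point with $\|\nabla f\|\le K'$. It runs the rule $O(\Gamma\log\Lambda)$ times. If these runs ask $D$ distinct probes in total, it makes $O(D\log\Lambda+n\Gamma\log^2\Lambda)$ comparisons.*

**Technical novelty.** The algorithm never learns $\theta^*$, the size of a gradient or the size of a decrease. It may even cut away $\theta^*$, but only after a successful trial. The argument uses convexity of the *function class*, so it needs no nondegeneracy assumption on $f$.

## 4 Three Step Rules

### 4.1 A Rule from Any Value Method

A value-based method may evaluate its objective far from the current point, where probes say little. We handle all methods with the following sufficient-decrease guarantee.

**Definition 4 (Value Method).** A value method of cost $Q(n,\kappa)$ is a deterministic procedure with the following property, for some constant $c_0$. Given $g\in\mathcal S(\kappa,1)$, it requests at most $Q(n,\kappa)$ values of $g$, each supplied with an arbitrary error of at most $(2n\kappa)^{-c_0}$. It returns $y$ with $\|y\|\le(2n\kappa)^{c_0}$ and $g(y)\le g(0)$, such that $g(y)\le g(0)-1$ or $\|\nabla g(y)\|\le1$.

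In the original units, one call either decreases $f$ by $\epsilon r$ or returns an $\epsilon$-stationary point. Repeated calls therefore reach such a point with $O(TQ)$ values. We run the method on a smooth upper bound for the objective that can be evaluated from probes.

**Proposition 2.** *A value method of cost $Q$ yields a step rule with $w=1$ that asks at most $p\,Q(n,L)$ probes.*

### 4.2 A Lazy Rule of Every Order

The $j$-th derivative has at most $n^j$ entries. We refresh it once every $n^{j-1}$ steps, so each order costs $n$ probes per step on average. The model is the polynomial whose $j$-th derivative matches the stored one at the point where it was measured, for every $j$.

**Proposition 3.** *There is a step rule with $w=2n^{(p-1)/2}$ that asks $O(nM+n^p)$ distinct probes during $M$ steps, however often it is rerun within a step.*

### 4.3 An Accelerated Rule for Third Order

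For $p=3$, we run accelerated gradient descent on the regularized Taylor cubic. Its analysis uses convexity along only a few lines. If convexity fails on one of them, minimizing the cubic on that line gives a large decrease. This follows the "convex until proven guilty" principle of Carmon et al. (2017), in a form that tolerates inexact answers.

**Proposition 4.** *For $p=3$, there is a step rule with $w=1$ that asks $O(n\sqrt L\log\Lambda)$ probes.*

## 5 Guarantees

We return to the original units. Theorems 1–3 bound the number of comparisons that suffice to solve the problem of Definition 2 with deterministic queries.

**Theorem 1 (Reduction).** *Let $p\ge2$. If there is a value method of cost $Q$, then, for a constant $C$,*
$$O\big(T\,(Q(n,C\kappa)+n)\log^2\Lambda\big)$$
*comparisons suffice.*

**Theorem 2 (Every Order).** *For every $p\ge2$,*
$$O\Big(\big(n^p+n^{(p+1)/2}\,\Delta L_p^{1/p}\epsilon^{-(p+1)/p}\big)\log^2\Lambda\Big)$$
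*comparisons suffice.*

**Theorem 3 (Third Order).** *For $p=3$,*
$$O\big(nT\sqrt\kappa\,\log^3\Lambda\big)=O\big(n\,\Delta L_1^{1/2}L_3^{1/6}\epsilon^{-5/3}\log^3\Lambda\big)$$
*comparisons suffice.*

These follow by inserting Propositions 2, 3 and 4, respectively, into Proposition 1 and using $\Gamma=O(wT)$. In Theorem 2, the constant $L_1$ enters only through the logarithm.

**Theorem 4 (Lower Bound).** *For every $p\ge2$ there are $c,C>0$ such that the following holds whenever $T,\kappa\ge C$ and $n\ge C(T\sqrt\kappa)^7$. Any algorithm with deterministic queries that requests at most $c\,nT\sqrt\kappa$ exact function values fails with probability at least $1/2$ on some instance of Definition 2.*

Two values answer one comparison. Hence, for $p=3$ and deterministic queries in this range of dimensions, both oracles have complexity
$$\tilde\Theta\big(n\,\Delta L_1^{1/2}L_3^{1/6}\epsilon^{-5/3}\big).$$

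## 6 Related Work

The closest work is that of Wang et al. (2026), described in Section 1. The case $p=2$ of Theorem 2 gives the bound $\tilde O(n^2+n^{3/2}\epsilon^{-3/2})$, which they prove for function values and leave open for comparisons. For smooth convex objectives, Richtárik and Mahran (2026) and Lobanov (2026) obtain accelerated rates from comparisons. We know of no earlier comparison-based rate that benefits from Lipschitz derivatives of order three or more.

Hiranandani et al. (2020) recover a quadratic performance metric from comparisons. An intermediate step of their derivation writes every coefficient in terms of one first derivative and one second derivative. Lemma 1 is a parametrization of that kind for general smooth functions of any order. They determine the remaining scalars under a regularity assumption and sketch an extension to polynomials, whereas we leave the scalars undetermined. Measuring a preference by an indifferent point on a reference line goes back to Wold (1943). The weights in (4) are an accuracy certificate in the spirit of Nemirovski et al. (2010).

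Doikov et al. (2023) analyze lazy Hessian updates. Doikov and Grapiglia (2025) reuse the $p$-th derivative and need $O(n^{1/p}\epsilon^{-(p+1)/p})$ calls to an oracle of order $p-1$. With finite differences, this gives a dimension factor of $n^{p-1+1/p}$ for function values. Our lazy rule reuses every order on its own schedule, through a multivariate form of classical Abel–Gontcharoff interpolation.

For gradient oracles, the rate $\tilde O(\epsilon^{-5/3})$ is due to Carmon et al. (2017). Zhou (2026) proves the matching deterministic lower bound, and Zhang et al. (2026) treat randomized algorithms. Our hard function uses links like those of Carmon et al. (2020), arranged in a block chain as in Zhou's work. The additional step here is to hide each coordinate of the chain from $\Omega(n)$ exact values, although the total number of queries far exceeds $n$. Lower bounds with a factor $n$ are known for convex objectives; see the account in Richtárik and Mahran (2026).

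## 7 Discussion

Comparisons leave a Taylor polynomial undetermined in at most $p$ directions. For finding stationary points, this ambiguity costs only logarithmically many trials per step.

**Advantages:** The reduction is independent of how a step is computed. Any improved value method satisfying Definition 4 immediately gives an improved comparison method.

**Limitations:** We assume exact comparisons and bound only their number. We do not claim that the cuts and weights can be computed efficiently. Theorem 1 does not cover randomized value methods or methods without a sufficient-decrease guarantee. Theorem 4 requires deterministic queries and high dimension.

**Future Work:** The optimal dimension factor in Theorem 2 remains to be determined, as does the extension of Theorem 4 to randomized queries.

## References

- E. H. Bergou, E. Gorbunov, P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optim.*, 2020.
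- E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.*, 2017.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. *ICML*, 2023.
- N. Doikov, G. N. Grapiglia. On the complexity of lower-order implementations of higher-order methods. arXiv:2510.07992, 2025.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- G. Hiranandani, J. Mathur, H. Narasimhan, O. Koyejo. Quadratic metric elicitation for fairness and beyond. arXiv:2011.01516, 2020.
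- K. Jamieson, R. Nowak, B. Recht. Query complexity of derivative-free optimization. *NeurIPS*, 2012.
- A. Lobanov. A few accelerated results when the oracle can only compare function values. arXiv:2612.48260, 2026.
- A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- P. Richtárik, A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.
- H. Wang, C. Zhang, X. Tao, Y. Zhang, T. Li. Finding stationary points by comparisons. arXiv:2606.27082, 2026.
- H. Wold. A synthesis of pure demand analysis. *Skandinavisk Aktuarietidskrift*, 1943.
- C. Zhang, T. Li. Comparisons are all you need for optimizing smooth functions. arXiv:2405.11454, 2024.
- H. Zhang, W. Wu, F. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, Z. Lin. Matching randomized first-order bounds for higher-order smooth nonconvex optimization. arXiv:2610.17074, 2026.
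- D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

## Appendix A: Local Linear Parametrization (Proofs of Section 3.1)

We first bound the intermediate derivatives. Let $R=L^{1/(p-1)}\ge1$. Every $g\in\mathcal S$ satisfies
$$\|\nabla^jg(x)\|=O(R^{p+1-j})\qquad(2\le j\le p). \tag{5}$$
Indeed, for a unit vector $v$, the function $\tau\mapsto\nabla^2g(x+\tau v)[v,v]$ is bounded by $L$. On $[-R,R]$, it differs from its Taylor polynomial of degree $p-2$ by at most $R^{p-1}=L$. That polynomial is thus bounded by $2L$ on $[-R,R]$, so its coefficient of $\tau^{j-2}$ is $O(LR^{2-j})$. Polarization gives (5). In particular, $\nabla^jg$ is $O(L)$-Lipschitz for $1\le j\le p$.

**Proof of Lemma 1.** Let $\rho\le1/(4L\sqrt n)$, to be fixed below, and let $h=\rho/(4\sqrt n)$. Choose $u\in\{\pm e_1,\dots,\pm e_n\}$ to maximize $f(x+\rho u)$. Write $\varphi(\tau)=f(x+\tau u)-f(x)$ and $G=\|\nabla f(x)\|$.

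Suppose that $G\ge1$, so that $L\rho^2\le hG$. Some signed coordinate of the gradient is at least $G/\sqrt n$. Therefore
$$\varphi(\rho)\ge4hG-\tfrac12L\rho^2\ge\tfrac72hG,\qquad \varphi(-\rho)\le-\varphi(\rho)+L\rho^2\le-\tfrac52hG .$$
Also $\rho\theta_1\ge\varphi(\rho)-L\rho^2/2>0$, which proves part 3. For $\|y\|\le h$ we have $|f(x+y)-f(x)|\le\frac32hG$, and so
$$f(x-\rho u)<f(x+y)<f(x+\rho u). \tag{6}$$

Now let $G$ be arbitrary and $\|y\|\le h$. Compare $x+y$ with $x\pm\rho u$. An answer that contradicts (6) certifies $G<1$.

Otherwise, bisection maintains $\tau<\tau'$ in $[-\rho,\rho]$ with $\varphi(\tau)\le f(x+y)-f(x)\le\varphi(\tau')$. This does not require $\varphi$ to be monotone. After $O(\log(1/\rho))$ comparisons, $\tau'-\tau\le\rho^{s+1}$. Since $\varphi$ is $(G+L)$-Lipschitz on $[-\rho,\rho]$, Taylor's theorem gives
$$\Big|f(x+y)-f(x)-\sum_{i=1}^s\theta_i\tau^i\Big|=O\big((G+L)\rho^{s+1}\big). \tag{7}$$

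For a probe $\ell$ of order $j\le s$, let $\eta=h/p$. The finite difference
$$\eta^{-j}\sum_{I\subseteq\{1,\dots,j\}}(-1)^{j-|I|}\Big(f\big(x+\eta\textstyle\sum_{i\in I}v_i\big)-f(x)\Big)$$
is an average of $\nabla^jf(x')[v_1,\dots,v_j]$ over points with $\|x'-x\|\le h$. It is therefore within $O(Lh)$ of $\ell(f)$. Substituting (7) in its $2^j$ terms gives a known linear form $\langle\theta,c_\ell\rangle$. The total error is
$$O\big(Lh+(G+L)\rho^{s+1}\eta^{-j}\big)=O\big((G+L)n^{p/2}\rho\big).$$
This is at most $\xi$ for a suitable $\rho=\Lambda^{-O(1)}$, which proves part 1. Finally, $\|c_\ell\|=O(\eta^{-j})$ and $\|\theta\|=O(G+L)$, which proves part 2. ∎

**Proof of Lemma 2.** Apply Lemma 1 with $s=1$ and $\xi=n^{-1/2}$ to the $n$ partial derivatives. Unless a certificate appears, we obtain $c\in\mathbb R^n$ with $\|\nabla f(x)-\theta_1c\|\le1$. Return $\nu=c/\|c\|$. If a certificate appears or $c=0$, return any unit vector.

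If $G\le1$, every unit vector satisfies $\langle\nabla f(x),\nu\rangle\ge-G\ge G-2$. If $G>1$, then no certificate appears, $c\ne0$ and $\theta_1>0$. Hence $\langle\nabla f(x),\nu\rangle\ge\theta_1\|c\|-1\ge G-2$. ∎

## Appendix B: Guarantee for Algorithm 1 (Proof of Proposition 1)

The values $f(x_t)$ do not increase, so $\|\nabla f(x_t)\|\le\sqrt{2L\Gamma}$. At a trial point, the gradient norm is larger by at most $LR_0$. Thus Lemmas 1 and 2 apply wherever they are used. An early stop gives a correct output, so assume that none occurs.

**The weights exist.** Fix a step and let $\delta=\min\{1,\xi/(2B)\}$. By Grünbaum (1960), a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. Choose $N=O(\log\Lambda)$ such that
$$(1-1/e)^N<\big(\delta/(B+1)\big)^{p^2}.$$
The final set $\Theta$ then contains no ball of radius $\delta$.

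Suppose that some $g\in Z$, with witness $\theta$, has $a_i(g)>0$ and $b_i(g)>0$ for all $i$. Every $\theta'$ within distance $\delta$ of $\theta$ satisfies $\|\theta'\|\le B+1$, and for all probes of this step,
$$|\ell(g)-\langle\theta',c_\ell\rangle|\le\xi/2+\delta B\le\xi .$$
Hence $\theta'\in W_i\subseteq H_i$ for every $i$. The final $\Theta$ then contains a ball of radius $\delta$, a contradiction.

The image of $Z$ under $g\mapsto(a_i(g),b_i(g))_{i\le N}$ is therefore a nonempty convex subset of $\mathbb R^{2N}$ that misses the open positive orthant. A hyperplane separating the two sets has a nonzero, nonnegative normal whose inner product with every point of the image is at most zero. Scaling the normal to have sum $1$ gives (4).

**The output is stationary.** Let $d_t=f(x_t)-f(x_{t+1})\ge0$, and let $I_i$ be the indicator of $\|\nabla f(x_t+y_i)\|>K'$. Line 8 and Lemma 2 give
$$a_i(f)\ge1-d_t,\qquad b_i(f)\ge\frac{\|\nabla f(x_t+y_i)\|-K-2}{K'}\ge I_i-\frac1{10}.$$
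Both right sides are at least $I_i-d_t-\frac1{10}$. Since $f\in Z$, inequality (4) yields
$$\pi_t\big(\|\nabla f\|>K'\big)\le d_t+\tfrac1{10}.$$
The $d_t$ sum to at most $\Gamma$. Averaging over the $\lceil10\Gamma\rceil$ steps bounds the failure probability by $1/5$.

**Cost.** Each distinct probe costs $O(\log\Lambda)$ comparisons. Each step also spends $O(n)$ on base points, $O(Nn\log\Lambda)$ on Line 5 and $N$ on Line 8. ∎

## Appendix C: The Step Rules (Proofs of Section 4)

Fix $g\in\mathcal S$ whose probes are within $\xi$ of the answers. Write $x=x_t$ and
$$P(y)=\sum_{j=1}^p\frac1{j!}\nabla^jg(x)[y,\dots,y].$$

### C.1 Proof of Proposition 2

Let $R=L^{1/(p-1)}$ and $\omega(y)=(1+\|y\|^2)^{(p+1)/2}-1\ge\|y\|^{p+1}$. Define
$$F(y)=\chi(y/R)\big[P(y)+\omega(y)\big]+\big(1-\chi(y/R)\big)\big[\langle\nabla g(x),y\rangle+L\|y\|^2\big]+\|y\|^2 .$$
Each square bracket is at least $g(x+y)-g(x)$. Therefore
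$$F(0)=0,\qquad F(y)\ge g(x+y)-g(x)+\|y\|^2. \tag{8}$$

To check smoothness, write $F(y)=\langle\nabla g(x),y\rangle+(L+1)\|y\|^2+\chi(y/R)H(y)$, where
$$H(y)=P(y)-\langle\nabla g(x),y\rangle+\omega(y)-L\|y\|^2 .$$
By (5), $\|\nabla^jH(y)\|=O(R^{p+1-j})$ for $\|y\|\le2R$ and $0\le j\le p+1$. The $j$-th derivative of $\chi(\cdot/R)$ is $O(R^{-j})$. The product rule gives $\|\nabla^2F\|=O(L)$ and $\|\nabla^{p+1}F\|=O(1)$. Thus $F/C_1\in\mathcal S(L,1)$ for some $C_1\ge1$ depending only on $p$.

A value $F(y)$ is computed from $p$ probes at $x$ in direction $y/\|y\|$, with error at most $p\xi\max\{1,\|y\|\}^p$. This is accurate enough for queries of polynomially bounded norm. To allow queries of any norm, we fix the linear term in advance. Probe the $n$ partial derivatives once, obtaining $\hat v$ with $\|\hat v-\nabla g(x)\|\le\sqrt n\,\xi$. Put
$$\hat F(y)=F(y)+\langle\hat v-\nabla g(x),y\rangle+\|y\|^2 .$$
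After enlarging $C_1$ to be at least $2$, we still have $\hat F/C_1\in\mathcal S(L,1)$. The only unknown part of $\hat F$ is $\chi(\cdot/R)H$, which vanishes for $\|y\|\ge2R$. So each value of $\hat F$ needs $p-1$ probes and has error at most $p(2R)^p\xi$. Choose $\xi=\Lambda^{-O(1)}$ so that this meets the tolerance in Definition 4 and $\sqrt n\,\xi\le1$.

The rule runs the value method on $\hat F/C_1$ and returns its output $y$. If inconsistent answers make the method exceed its budget or its output radius, the rule returns $0$. Since $\hat F(y)\ge F(y)-\|y\|+\|y\|^2$, there are three cases for consistent $g$.

- If $\hat F(y)\le-C_1$, then $F(y)\le-C_1+\frac14\le-1$, and (8) gives a decrease of at least $1$.
- If $\hat F(y)\le0$ and $\|y\|\ge1$, then $F(y)\le0$, and (8) again gives a decrease of at least $1$.
- Otherwise $\|y\|<1$ and $\|\nabla\hat F(y)\|\le C_1$, so $\|\nabla F(y)\|\le C_1+3$. Here $\nabla F(y)=\nabla P(y)+\nabla\omega(y)+2y$ and $\|\nabla P(y)-\nabla g(x+y)\|\le1$. Hence $\|\nabla g(x+y)\|\le K$ for some $K$ depending only on $p$.

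The rule asks at most $n+(p-1)Q(n,L)$ probes. It remains to note that $Q(n,L)\ge n$. If a method makes fewer than $n$ queries, answer each with $0$, and take a unit vector $v$ orthogonal to all of them. Both functions $\pm2\langle v,\cdot\rangle$ are consistent with the answers. Neither has a gradient of norm at most $1$, and no output decreases both. ∎

### C.2 Proof of Proposition 3

Let $m_j=n^{j-1}$, so that $\prod_{j=1}^p(2m_j)=w^p$. The radius is $R_0=1$. The base points are $z_j=x_{m_j\lfloor t/m_j\rfloor}$ for $j=1,\dots,p$, and they satisfy $\|z_j-x\|\le m_j$.

Probe one entry of $\nabla^jg(z_j)$ for each multiset of indices. This gives a symmetric tensor $A_j$ with $\|A_j-\nabla^jg(z_j)\|\le n^{j/2}\xi$. The probes do not depend on the answers. During $M$ steps, the number of distinct probes is at most $\sum_jn^j\lceil M/m_j\rceil\le p(nM+n^p)$.

Let $q$ be the polynomial of degree at most $p$ with $\nabla^jq(z_j)=A_j$ for all $j$ and $q(x)=0$. It is obtained by choosing the homogeneous parts in decreasing order of degree.

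Let $S_j$ be the supremum of $\|\nabla^j(g-q)\|$ on the ball of radius $m_j$ about $x$. Let $S_{p+1}=w^{-p}$, which is a Lipschitz constant of $\nabla^p(g-q)$. The balls are nested. The $j$-th ball contains $z_j$ and has diameter $2m_j$. Hence
$$S_j\le2m_jS_{j+1}+n^{j/2}\xi\qquad(1\le j\le p).$$
With $\xi=1/(pw^pn^{p/2})$, this gives $S_1\le2$.

The rule returns a minimizer $y$ of $q(x+y)+3\|y\|^2$ on the unit ball. If $\|y\|=1$, then $q(x+y)\le-3$, so $g(x+y)-g(x)\le-3+S_1\le-1$. Otherwise $\nabla q(x+y)=-6y$, so $\|\nabla g(x+y)\|\le8$. Thus (2) holds with $K=8$. ∎

### C.3 Proof of Proposition 4

On the unit ball, $P$ approximates $g(x+\cdot)-g(x)$ to within $1$ in both value and gradient, and $\|\nabla^2P\|\le L+1$. Set
$$\gamma=1280,\quad\beta=L+1+2\gamma,\quad\alpha=\sqrt{\gamma/\beta},\quad\delta=\frac{\alpha}{8\beta},\quad J=\Big\lceil\frac{\ln(16\beta)}{\alpha}\Big\rceil,\quad\xi=\frac{\delta}{3\sqrt n}.$$
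The function $F=P+\gamma\|\cdot\|^2$ has $\beta$-Lipschitz gradient on the unit ball. At any point of that ball, $3n$ probes at $x$ give $\nabla F$ to within $\delta$. For $\|a\|,\|v\|\le1$, nine probes give $s\mapsto P(a+sv)$ to within $1$ on $[-1,1]$.

**The rule.** Let $\mathbb B$ be the ball of radius $1/8$ about $0$. Start from $y_0=v_0=0$. For $0\le i<J$, perform the accelerated iteration (cf. Nesterov, 2018)
$$w_i=\frac{y_i+\alpha v_i}{1+\alpha},\qquad v_{i+1}=\arg\min_{v\in\mathbb B}q_i(v),\qquad y_{i+1}=(1-\alpha)y_i+\alpha v_{i+1}.$$
Here $\hat g_i$ is the estimate of $\nabla F(w_i)$, and
$$l_i(v)=F(w_i)+\langle\hat g_i,v-w_i\rangle,\qquad q_i(v)=\alpha l_i(v)+\frac{\alpha\gamma}2\|v-w_i\|^2+\frac{(1-\alpha)\gamma}2\|v-v_i\|^2 .$$
The constant $F(w_i)$ is not needed to compute $v_{i+1}$. Next, estimate $\nabla F(y_J)$ by $\hat g$, and let $z$ be the projection of $y_J-\hat g/(\beta\|\hat g\|)$ onto $\mathbb B$. If $\hat g=0$, take $z=y_J$.

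For each $i<J$ and each $a\in\{0,y_i,z\}$, estimate $P$ on the segment
$$\Big\{a+s\frac{w_i-a}{\|w_i-a\|}:\ -\tfrac18\le s\le\tfrac78\Big\},$$
or only at $a$ if $a=w_i$. Also estimate $P(y_J)$. All these points lie in the unit ball. If one has estimated value at most $-3$, return it. Otherwise return $y_J$.

In the first case, the returned point has $P\le-2$, so $g$ decreases by at least $1$. From now on, assume the second case. Then $P>-4$ at every inspected point.

**Convexity where it is needed.** Let $a\in\{0,y_i,z\}$ satisfy $F(a)\le1$. We claim that
$$F(a)\ge l_i(a)+\frac\gamma2\|a-w_i\|^2-\delta. \tag{9}$$
This is immediate if $a=w_i$. Otherwise, let $\psi(s)$ be $P$ along the segment above. Every cubic satisfies, for $s_1<0<s_2$,
$$\frac{s_2\psi(s_1)+|s_1|\psi(s_2)}{s_2+|s_1|}=\psi(0)+\frac{|s_1|s_2}{2}\,\psi''\Big(\frac{s_1+s_2}3\Big).$$
Suppose that $\psi''(s_0)<-\gamma$ for some $s_0\in[0,\frac14]$. Take $s_1=-\frac18$ and $s_2=\frac18+3s_0$. The right side is below $1-\gamma/128=-9$, while the left side exceeds $-4$. This is impossible. Since $\|a-w_i\|\le\frac14$, the function $F$ is $\gamma$-strongly convex between $a$ and $w_i$, and (9) follows.

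**Contraction.** For $a\in\{0,z\}$, put $\Phi_i(a)=F(y_i)-F(a)+\frac\gamma2\|v_i-a\|^2$. The iteration gives
$$y_{i+1}-w_i=\alpha\big(v_{i+1}-(1-\alpha)v_i-\alpha w_i\big).$$
Using smoothness, $\beta\alpha^2=\gamma$ and convexity of the squared norm, we get
$$F(y_{i+1})\le l_i(y_{i+1})+\frac\beta2\|y_{i+1}-w_i\|^2+\delta\le(1-\alpha)l_i(y_i)+q_i(v_{i+1})+\delta .$$
Since $q_i$ is $\gamma$-strongly convex, $q_i(v_{i+1})+\frac\gamma2\|v_{i+1}-a\|^2\le q_i(a)$. If $F(y_i)\le1$ and $F(a)\le1$, we may apply (9) to both points. This yields
$$\Phi_{i+1}(a)\le(1-\alpha)\Phi_i(a)+2\delta. \tag{10}$$

**Conclusion.** Take $a=0$, for which $\Phi_0(0)=0$. Induction using (10) gives $F(y_i)\le\Phi_i(0)\le2\delta/\alpha\le1$ for all $i\le J$. Since $P(y_J)>-4$, we have $\gamma\|y_J\|^2\le5$, so $\|y_J\|\le1/16$. In particular, the projection defining $z$ has no effect.

Suppose that $\|\nabla F(y_J)\|\ge3$. Then
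$$F(z)\le F(y_J)-\frac{3-2\delta}{\beta}+\frac1{2\beta}\le F(y_J)-\frac1\beta .$$
Thus $F(z)\le1$, and (10) also holds for $a=z$. Moreover, $\Phi_0(z)\le-P(z)<4$. We obtain
$$\frac1\beta\le\Phi_J(z)\le4(1-\alpha)^J+\frac{2\delta}\alpha\le\frac1{2\beta},$$
a contradiction. Hence $\|\nabla g(x+y_J)\|\le3+2\gamma/16+1=164$. So (2) holds with $K=164$, and the rule asks $O(nJ)$ probes. ∎

## Appendix D: Lower Bound (Proof of Theorem 4)

Fix integers $k,m\ge1$ and let $d=m(k+1)$. We build a chain on $\mathbb R^d$, embed it in $\mathbb R^n$, and choose the embedding while answering the queries.

### D.1 The Chain

Let $\mathcal L$ be the Laplacian of the path on $\{0,\dots,k\}$, and let $D_0=\mathrm{diag}(k,1,\dots,1,k)$. The matrix $A_0=6k^2D_0^{-1/2}\mathcal LD_0^{-1/2}$ is tridiagonal and satisfies $0\preceq A_0\preceq24k^2I$.

**Lemma 3.** *The four corner entries of $(I+A_0)^{-1}$ lie in $[1/6,1]$.*

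*Proof.* The upper bound holds because $\|(I+A_0)^{-1}\|\le1$. Let $\eta$ solve $(D_0+6k^2\mathcal L)\eta=ke_0$. By symmetry, the corner entries are $\eta_0$ and $\eta_k$. The equation at a smallest coordinate of $\eta$ shows that $\eta\ge0$.

Summing all the equations gives $\sum_l(D_0)_{ll}\eta_l=k$. Summing those with index above $i$ gives
$$6k^2(\eta_i-\eta_{i+1})=\sum_{l>i}(D_0)_{ll}\eta_l\in[0,k].$$
So $\eta$ is nonincreasing and $\eta_0-\eta_k\le1/6$. Since $\operatorname{tr}D_0<3k$, we have $\eta_0\ge1/3$, and hence $\eta_k\ge1/6$. ∎

Split $z\in\mathbb R^d$ into $m$ consecutive blocks of length $k+1$. Let $\alpha_j$ and $\beta_j$ be the first and last coordinates of block $j$, and set $\beta_0=1$. Let $A$ be block diagonal with blocks $A_0$.

Fix smooth, nonnegative, nondecreasing functions $\Psi$ and $\Phi$ on $\mathbb R$. We require $\Psi=0$ on $(-\infty,\frac12]$ and $\Psi=1$ on $[1,\infty)$. We require that $\Phi'$ has compact support and equals $12$ on $[-1,13]$. Define
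$$V(z)=-\sum_{j=1}^m\Psi(\beta_{j-1})\Phi(\alpha_j),\qquad F(z)=\tfrac12z^\top(I+A)z+V(z).$$

**Lemma 4.** *If $\|\nabla F(z)\|\le1$, then $z_d=\beta_m\ge1$.*

*Proof.* We show by induction that $\beta_j\ge1$. Block $j$ of $z$ equals $(I+A_0)^{-1}(ae_0+be_k+\zeta)$, where $\|\zeta\|\le1$ and
$$a=\Psi(\beta_{j-1})\Phi'(\alpha_j)\ge0,\qquad b=\Psi'(\beta_j)\Phi(\alpha_{j+1})\ge0 .$$
For $j=m$, read $b=0$. By Lemma 3, both $\alpha_j$ and $\beta_j$ lie in $[(a+b)/6-1,\ a+b+1]$.

If $\beta_j<1$, then $a+b<12$, and so $\alpha_j\in[-1,13]$. Since $\beta_{j-1}\ge1$, this gives $a=12$, a contradiction. ∎

### D.2 The Embedding

Let $R=C_0m$ for a large constant $C_0$. For $U\in\mathbb R^{n\times d}$ and symmetric $E\in\mathbb R^{n\times n}$, define
$$f_{U,E}(x)=\tfrac12x^\top(I+UAU^\top+E)x+\chi(x/R)\,V(U^\top x).$$

**Lemma 5.** *Suppose that $U$ has orthonormal columns $u_1,\dots,u_d$ and $\|E\|\le1/(2R)$. For a constant $C_2$, the function $f=f_{U,E}$ lies in $\mathcal S(C_2k^2,C_2)$ and satisfies $f(0)-\inf f\le C_2m$. If $\|\nabla f(x)\|\le\frac12$, then $\|x\|\le R$ and $\langle u_d,x\rangle\ge1$.*

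*Proof.* The terms of $V$ depend on disjoint sets of coordinates. Hence $|V|=O(m)$, $\|\nabla V\|=O(\sqrt m)$, and $\|\nabla^jV\|=O(1)$ for $2\le j\le p+1$. By the product rule, the derivatives of these orders of the second term of $f$ are $O(1)$. The quadratic term is nonnegative and has Hessian $O(k^2)$. This proves the smoothness and gap bounds.

The gradient of the second term is $O(\sqrt m)$, uniformly in $C_0\ge1$. The gradient of the quadratic term has norm at least $\|x\|/2$. For large $C_0$, it follows that $\|\nabla f(x)\|\ge1$ whenever $\|x\|\ge R$.

For $\|x\|\le R$, we have $U^\top\nabla f(x)=\nabla F(U^\top x)+U^\top Ex$ and $\|Ex\|\le\frac12$. Lemma 4 completes the proof. ∎

### D.3 The Adversary

Assume $n\ge C_3d^7$ for a large constant $C_3$. Consider an algorithm that makes $d\lfloor n/8\rfloor$ queries, padding with queries at the origin if necessary. Split the queries into $d$ consecutive batches of size $\lfloor n/8\rfloor$.

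Let $U_t$ have columns $u_1,\dots,u_t$ followed by zero columns, and write $f_t=f_{U_t,E_t}$. Start with $u_0=0$ and $E_0=0$. The adversary answers batch $t$ using $f_{t-1}$, and then chooses $u_t$ and $E_t$ as follows.

**Choice of $u_t$.** Let $\Pi_t$ be the Frobenius-orthogonal projection of $\mathbb R^{n\times n}$ onto the span of the matrices $xx^\top$, over all queries $x$ in the first $t$ batches. Its rank is at most $nd/8$, and $\Pi_t-\Pi_{t-1}$ has rank at most $n/8$.

Let $X$ be the space of vectors $u$ that are orthogonal to $u_1,\dots,u_{t-1}$ and to all queries in batch $t$, and that satisfy $(\Pi_t-\Pi_{t-1})(u_{t-1}u^\top)=0$. Its dimension $n'$ is at least $n-d-n/4\ge n/2$. We choose $u_t$ to be a unit vector $u\in X$ with the following properties.

- **(a)** $|\langle u,x\rangle|\le\frac12$ for every query $x$ so far with $\|x\|\le2R$.
- **(b)** $\sum_{i=1}^n\|\Pi_t(ue_i^\top)\|_F^2\le2d$.
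- **(c)** $\|\Pi_t(uu^\top)\|_F^2+\|\Pi_t(u_{t-1}u^\top)\|_F^2\le36d/n$.
- **(d)** If $t=d$, the output satisfies both $\|\hat x\|\le R$ and $\langle u,\hat x\rangle\ge1$ with probability at most $\frac12$.

In (d), the distribution of $\hat x$ is already fixed, because all answers have been given.

To see that such a vector exists, draw $u$ uniformly from the unit sphere of $X$, and let $I_X$ be the projection onto $X$. For a vector $x$ and a symmetric matrix $S$, the standard moment formulas give
$$\mathbb E\,uu^\top=\frac{I_X}{n'},\qquad\mathbb E\langle u,x\rangle^4\le\frac{3\|x\|^4}{n'^2},\qquad\mathbb E(u^\top Su)^2\le\frac{\langle S,I_X\rangle^2+2\|S\|_F^2}{n'^2}.$$
We apply Markov's inequality to each property.

- The fourth moment and a union bound show that (a) fails with probability $O(dR^4/n)$.
- The sum in (b) has mean at most $(2/n)\operatorname{rank}\Pi_t\le d/4$. So (b) fails with probability at most $1/8$.
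- Sum the third formula over an orthonormal basis of the range of $\Pi_t$. The first term of (c) then has mean at most $2/n+d/n\le2d/n$. The second term equals $\|\Pi_{t-1}(u_{t-1}u^\top)\|_F^2$. By (b) at the previous stage, its mean is at most $4d/n$. So (c) fails with probability at most $1/6$.
- The probability in (d) has mean at most $2R^2/n$. So (d) fails with probability at most $4R^2/n$.

For large $C_3$, these failure probabilities sum to less than $1$.

**Choice of $E_t$.** Since $A$ is tridiagonal,
$$B_t:=U_tAU_t^\top-U_{t-1}AU_{t-1}^\top=A_{tt}u_tu_t^\top+A_{t-1,t}\big(u_{t-1}u_t^\top+u_tu_{t-1}^\top\big),$$
where the last term is absent for $t=1$. Set $E_t=E_{t-1}-\Pi_tB_t$. The range of $\Pi_t$ consists of symmetric matrices, so a matrix and its transpose have the same projection. By (c),
$$\|E_d\|\le\sum_{t=1}^d\|\Pi_tB_t\|_F\le432\,k^2d^{3/2}n^{-1/2}\le\frac1{2R}.$$
The last inequality uses $k^2m\le d^2$ and $n\ge C_3d^7$.

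**Consistency.** We claim that $f_t(x)=f_{t-1}(x)$ for every query $x$ in the first $t$ batches. The quadratic term changes by $\frac12\langle B_t-\Pi_tB_t,xx^\top\rangle=0$. The other term vanishes if $\|x\|\ge2R$, so assume $\|x\|\le2R$. Coordinate $t$ appears in at most one term of $V$, and there are two cases in which it appears.

- If it is some $\beta_j$, then $\Psi(\langle u_t,x\rangle)=0=\Psi(0)$ by (a).
- If it is some $\alpha_j$, then $\langle u_t,x\rangle=0$ for $x$ in batch $t$. For $x$ in an earlier batch, the factor $\Psi(\langle u_{t-1},x\rangle)$ vanishes by (a) at stage $t-1$.

This proves the claim. Hence $f_d$ agrees with every answer given, and the algorithm run on $f_d$ makes exactly these queries. By Lemma 5 and (d), its output has $\|\nabla f_d\|\le\frac12$ with probability at most $\frac12$.

### D.4 Scaling

Let $\sigma=(2C_2)^{1/p}r$, and run the adversary in the units $f(x)=2\epsilon\sigma f_d(x/\sigma)$. Then $\|\nabla f(x)\|\le\epsilon$ if and only if $\|\nabla f_d(x/\sigma)\|\le\frac12$.

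The $p$-th derivative of $f$ is $L_p$-Lipschitz. Its gradient is $(2C_2\epsilon k^2/\sigma)$-Lipschitz, and $f(0)-\inf f\le2C_2\epsilon\sigma m$. These two bounds are at most $L_1$ and $\Delta$ if $k=\lfloor c'\sqrt\kappa\rfloor$ and $m=\lfloor c'T\rfloor$ for a small constant $c'$.

For large $C$, the hypotheses of Theorem 4 give $k,m\ge1$, $d=\Theta(T\sqrt\kappa)$ and $n\ge C_3d^7$. The adversary therefore defeats $d\lfloor n/8\rfloor=\Omega(nT\sqrt\kappa)$ queries. ∎
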